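# A Dichotomy Theorem for Well-Posedness in Parametric Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for which convex outer functions the well-posedness of a Karush–Kuhn–Tucker (KKT) system can be verified efficiently. Fix any closed convex function $g$ and a point of its subdifferential graph, and consider composite problems containing any number of copies of it. Being a strongly regular local minimizer is then either decided by one rank and one inertia computation, or coNP-hard to decide. The first case occurs when the second-order variational function of $g$ is a generalized quadratic form and the cone in the second-order qualification condition is a subspace. The second occurs otherwise. We prove corresponding dichotomies at arbitrary KKT points for nonsingularity of the generalized Jacobian, for strong regularity and, when $g$ is twice epi-differentiable, for the Aubin property. If $g$ and its conjugate are $\mathcal C^2$-cone reducible, two symmetric matrices decide all three properties and give the exact Lipschitz modulus, without local optimality. Hardness already occurs for convex piecewise linear-quadratic problems.

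## 1. Introduction

We study the composite optimization problem
$$\min_{x\in\mathbb R^n}\ \varphi(x):=h(x)+g(F(x)),\tag{1.1}$$
where $h$ and $F:\mathbb R^n\to\mathbb R^m$ are $\mathcal C^2$-smooth and $g$ is proper, lower semicontinuous and convex. Its canonical perturbation has the objective $h(x)+g(F(x)+b)-\langle a,x\rangle$ and the KKT system
$$a=\nabla_xL(x,u),\qquad u\in\partial g(F(x)+b),\tag{1.2}$$
where $L(x,u):=h(x)+\langle u,F(x)\rangle$. Let $S_{\rm KKT}(a,b)$ be the solution set of (1.2), and fix $(\bar x,\bar u)\in S_{\rm KKT}(0,0)$.

We consider three standard notions of well-posedness. The first is the *Aubin property* of $S_{\rm KKT}$. The second is Robinson's *strong regularity*, which amounts to a single-valued Lipschitz localization of $S_{\rm KKT}$. The third, called *Clarke nonsingularity* below, is the nonsingularity of all matrices in the generalized Jacobian at $(\bar x,\bar u)$ of
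$$Z(x,u):=\big(\nabla_xL(x,u),\ u-\operatorname{Prox}_{g^*}(F(x)+u)\big).$$

In nonlinear programming these notions coincide and reduce to linear algebra [8, 13, 14, 21]. At a minimizer one checks linear independence and the strong second-order sufficient condition (SSOSC). Strong regularity of minimizers in semidefinite programming has a similar test [4, 24].

Mordukhovich, Tang and Wang [17] extended this picture to (1.1) by means of a *second-order variational function* $\Gamma_g$. At a local minimizer they show that all three notions are equivalent to a second-order qualification condition (SOQC) together with SSOSC. They assume parabolic regularity, in a condition called (A1), and a condition (A2) on the proximal Jacobians. They also ask for further classes of functions satisfying (A2).

Ma and Sun [15] proved that the Aubin property and strong regularity coincide at all KKT points under $\mathcal C^2$-cone reducibility, but not for general convex sets. Ouyang and Milzarek [19] characterized this coincidence for definable subdifferentials. Gfrerer and Outrata [11] gave criteria in terms of SC derivatives and quadratic bundles.

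The general criteria differ from the classical ones in an essential way. If the outer function is a sum of $N$ blocks, they involve a product of $N$ sets of matrices, and hence exponentially many cases. The classical tests take polynomial time, even though local minimality itself is hard to verify [18]. This leads to the question of the present paper: *for which convex functions does an efficient characterization of well-posedness exist at all?*

Theorem 5.1 answers it for every convex function.

- At local minimizers, the problem is easy if $\Gamma_g$ is a generalized quadratic form and the cone in SOQC is a subspace. Otherwise it is coNP-hard.
- At arbitrary KKT points, Clarke nonsingularity is easy if both $\Gamma_g$ and $\Gamma_{g^*}$ are generalized quadratic forms. Otherwise all three notions are coNP-hard.
- Strong regularity at arbitrary KKT points either reduces to $N$ one-block problems and linear algebra, or is coNP-hard. For semialgebraic $g$ the first alternative gives a polynomial algorithm.

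On the tractable side we remove (A1) from the characterization of strong regularity in [17] and weaken (A2). We also prove (A2) whenever $g^*$ is $\mathcal C^2$-cone reducible, and we obtain tests that need no local optimality.

Hardness is known for related matrix problems, such as robust nonsingularity [20] and the P-matrix property [7]. The point here is that it occurs for *every* convex function outside the tractable class. The form of the statement is modeled on Schaefer's dichotomy for satisfiability [23].

Section 2 collects the tools and puts the KKT system in gradient form. Section 3 relates $\Gamma_g$ to extremal proximal Jacobians. Section 4 contains the efficient characterizations, and Section 5 proves hardness and the dichotomy. Section 6 discusses what remains open.

Our notation follows [22]. The symbol $\preceq$ denotes the Löwner order, $U^\dagger$ the Moore–Penrose inverse, and $\operatorname{co}$ the convex hull. A *generalized quadratic form* is a quadratic form plus the indicator of a subspace. For brevity we call such a function *quadratic*.

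## 2. Tools from Variational Analysis and Topology

Let $T$ be a Lipschitz map from a neighborhood of $0\in\mathbb R^d$ to $\mathbb R^d$ with $T(0)=0$. We write $\partial_BT$ for the set of limits of Jacobians $\nabla T(w)$ as $w\to0$. We call $T$ *invertible* if it has a Lipschitz local inverse at $0$. By invariance of domain, this means that $\|T(w)-T(w')\|\ge c\|w-w'\|$ near $0$ for some $c>0$.

Invertibility and metric regularity around $0$ are preserved by composition with invertible maps and by adding maps with small Lipschitz constant. We also use the following results.

**(F1)** If all matrices in $\operatorname{co}\partial_BT$ are nonsingular, then $T$ is invertible [5].

**(F2)** If all matrices in $\partial_BT$ have nonzero determinants of one sign, then $T$ is metrically regular around $0$. Indeed, up to a reflection $T$ has bounded length distortion near $0$, and such maps are open at a linear rate [16].

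**(F3)** If $T$ is metrically regular around $0$ and directionally differentiable near $0$, then its fibers near $0$ are discrete [9, Theorem 3.3].

**(F4)** Let $T$ be open with discrete fibers on an open ball. The set where $T$ is a local homeomorphism is connected [25] and contains every point of local degree $\pm1$ [1, Theorem 1.2].

To treat strong regularity and the Aubin property together, we let the word *regular* have either of two fixed meanings:

**(S)** invertible;

**(M)** metrically regular around $0$ and directionally differentiable near $0$.

The next lemma extends the constancy of Kojima's stationary index [14]. The topological argument is of the kind used by Guerra and Tione [12].

**Lemma 2.1.** *Let $T$ be a regular gradient map. Then $\|T(w)\|\ge c\|w\|$ near $0$ for some $c>0$, and all matrices in $\partial_BT$ are nonsingular with the same inertia.*

*Proof.* On a small open ball $\Omega$, the map $T$ is open at a linear rate and has discrete fibers, by (F3) in case (M). This gives the first claim and a uniform bound on the inverses of the Jacobians. By (F4), the set $\Omega_0\subset\Omega$ where $T$ is a local homeomorphism is connected and contains all points of differentiability.

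For $w\in\Omega_0$, consider the Conley index [6] of the equilibrium $w$ of the gradient flow $\dot\omega=T(w)-T(\omega)$. A closed ball on which $T$ is injective is an isolating neighborhood for all $w$ in its interior. By continuation, the index is locally constant, and hence constant on $\Omega_0$.

Suppose that $\nabla T(w)$ exists. The gradient fields
$$-(1-t)\big(T(\omega)-T(w)\big)-t\nabla T(w)(\omega-w),\qquad 0\le t\le1,$$
have $w$ as their only zero in a fixed small ball. The index is therefore a pointed sphere whose dimension is the number of negative eigenvalues of $\nabla T(w)$. This number is independent of $w$, and the uniform bound on inverses lets us pass to limits. ∎

Return to (1.1) and put
$$\bar y:=F(\bar x),\quad A:=\nabla F(\bar x),\quad H:=\nabla^2_{xx}L(\bar x,\bar u),$$
$$P(z):=\operatorname{Prox}_g(\bar y+\bar u+z)-\bar y,\qquad \mathcal U:=\partial_BP.$$
The set $\mathcal U$ is compact and consists of symmetric matrices with $0\preceq U\preceq I$.

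Let $\tilde g(v):=g(\bar y+v)-g(\bar y)-\langle\bar u,v\rangle$ and $\psi:=(\tilde g+\frac12\|\cdot\|^2)^*$. Then $P=\nabla\psi$ and $\psi(0)=0$, so the mean value theorem gives
$$\psi(z)\le\tfrac12\max_{U\in\mathcal U}\langle Uz,z\rangle+o(\|z\|^2).\tag{2.1}$$

For $u\in\partial g(y)$, the map $\operatorname{Prox}_g$ is directionally differentiable at $y+u$ if and only if $g$ is twice epi-differentiable at $y$ for $u$. Its derivative is then the proximal map of $\frac12d^2g(y,u)$ [22, 13.40 and 13.45].

*Whenever meaning (M) is used, we assume that $g$ is twice epi-differentiable at all graph points near $(\bar y,\bar u)$.* This holds under (A1), for $\mathcal C^2$-cone reducible functions [17], and for semialgebraic functions [19].

Define a gradient map and its matrices by
$$\Psi(\xi,z):=\begin{bmatrix}(H-A^TA)\xi+A^Tz\\ A\xi-P(z)\end{bmatrix},\qquad K(U):=\begin{bmatrix}H-A^TA&A^T\\ A&-U\end{bmatrix}.$$

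**Lemma 2.2.** *The KKT point is strongly regular if and only if $\Psi$ is invertible. The Aubin property holds if and only if $\Psi$ is metrically regular around $0$. Clarke nonsingularity holds if and only if $K(U)$ is nonsingular for all $U\in\operatorname{co}\mathcal U$. Consequently,*
$$\text{Clarke nonsingularity}\Rightarrow\text{strong regularity}\Rightarrow\text{Aubin}\Rightarrow\det K(U)\ne0\ \text{ on }\mathcal U.\tag{2.2}$$

*Proof.* With $z=F(x)+b+u-\bar y-\bar u$, system (1.2) becomes $\mathcal N(x,z)=(a,b)$, where
$$\mathcal N(x,z):=\big(\nabla_xL(x,\bar u+z-P(z)),\ \bar y+P(z)-F(x)\big).$$
Let $\Theta(a,b):=(a+A^Tb,-b)$. The difference $\Theta\mathcal N(\bar x+\xi,z)-\Psi(\xi,z)$ has Lipschitz modulus zero at the origin. This proves the first two claims.

Since $(x,u)\mapsto F(x)+u$ is a submersion, the generalized Jacobian of $Z$ consists of the maps
$$(\xi,\eta)\mapsto\big(H\xi+A^T\eta,\ U(A\xi+\eta)-A\xi\big),\qquad U\in\operatorname{co}\mathcal U.$$
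Substituting $z=A\xi+\eta$ gives the third claim. The chain (2.2) follows from (F1) and the uniform invertibility of the Jacobians of a metrically regular map. ∎

## 3. Second-Order Variational Functions and Extremal Matrices

The second-order variational function of [17] at $(\bar y,\bar u)$ is
$$\Gamma_g(v):=\min\{\langle v,d-v\rangle\mid v=Ud,\ U\in\operatorname{co}\mathcal U\},$$
with $\min\emptyset=\infty$. The function $\Gamma_{g^*}$ is defined in the same way at $(\bar u,\bar y)$. SSOSC requires $\langle H\xi,\xi\rangle+\Gamma_g(A\xi)>0$ for all $\xi\neq0$.

SOQC requires $\ker A^T\cap D^*(\partial g)(\bar y,\bar u)(0)=\{0\}$. By [11, Theorem 3.1 and (2.19)], it is equivalent to
$$\ker A^T\cap\mathcal K=\{0\},\qquad\text{where }\ \mathcal K:=\bigcup_{U\in\mathcal U}\ker U.$$

**Definition 3.1.** A compact set $\mathcal W$ of symmetric matrices has the *upper matrix* $W^+$ if $W^+$ is symmetric and $\max_{W\in\mathcal W}\langle Wd,d\rangle=\langle W^+d,d\rangle$ for all $d$. The *lower matrix* $W^-$ is defined with the minimum instead.

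These matrices need not belong to $\mathcal W$. However, a positive semidefinite form vanishes only on its kernel. Hence $W^+$ is the upper matrix exactly when it majorizes $\mathcal W$ and
$$\text{for every }d\text{ there is }W\in\mathcal W\text{ with }Wd=W^+d.\tag{3.1}$$
The analogous statement holds for $W^-$. For a separable sum of functions, $\mathcal U$ is the block-diagonal product of the individual sets, and its extremal matrices are formed blockwise.

**Proposition 3.1.** *The function $\Gamma_g$ is quadratic if and only if $\mathcal U$ has an upper matrix $U^+$. In that case*
$$\Gamma_g(v)=\langle v,(U^+)^\dagger v\rangle-\|v\|^2+\delta_{\operatorname{rge}U^+}(v).\tag{3.2}$$
*The function $\Gamma_{g^*}$ is quadratic if and only if $\mathcal U$ has a lower matrix $U^-$.*

*Proof.* Let $q(d):=\max_{U\in\mathcal U}\langle Ud,d\rangle$, a finite convex function. The minimax theorem gives
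$$\Gamma_g(v)+\|v\|^2=\min_{U\in\operatorname{co}\mathcal U}\sup_d\{2\langle v,d\rangle-\langle Ud,d\rangle\}=\sup_d\{2\langle v,d\rangle-q(d)\}.$$
Conjugation preserves the class of convex generalized quadratic forms. This proves the first claim and (3.2). For $g^*$ the set $\mathcal U$ is replaced by $I-\mathcal U$. ∎

Assumption (A2) of [17] requires (3.2) to hold with a matrix from $\mathcal U$. Thus *(A2) says exactly that $\mathcal U$ has a greatest element.*

Recall that $g$ is *$\mathcal C^2$-cone reducible* at $\bar y$ if $\operatorname{epi}g=\{p\mid\Xi(p)\in C\}$ near $\bar p:=(\bar y,g(\bar y))$. Here $C$ is a pointed closed convex cone, and $\Xi$ is a $\mathcal C^2$ submersion with $\Xi(\bar p)=0$ [2].

**Proposition 3.2.** *If $g$ is $\mathcal C^2$-cone reducible at $\bar y$, then $\mathcal U$ has a least element. If $g^*$ is $\mathcal C^2$-cone reducible at $\bar u$, then $g$ satisfies (A2).*

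*Proof.* By conjugation it suffices to prove the first claim. Take $(y,u)\in\operatorname{gph}\partial g$ near $(\bar y,\bar u)$. Then $p:=(y,g(y))$ is near $\bar p$, and $(u,-1)=\nabla\Xi(p)^T\lambda$ for a unique $\lambda\in N_C(\Xi(p))$.

Write $\hat v:=(v,\langle u,v\rangle)$. Every vector of $\ker\nabla\Xi(p)$ has this form. Define
$$\gamma_{y,u}(v):=\langle\lambda,\nabla^2\Xi(p)(\hat v,\hat v)\rangle\quad\text{if }\nabla\Xi(p)\hat v=0,$$
and $\gamma_{y,u}(v):=\infty$ otherwise. The level set of $\Xi$ through $p$ lies locally in $\operatorname{epi}g$. Expanding along $\mathcal C^2$ curves in this level set gives $0\le d^2g(y,u)\le\gamma_{y,u}$.

Let $U_{y,u}$ be the proximal map of $\frac12\gamma_{y,u}$. It is a symmetric matrix depending continuously on $(y,u)$. Wherever $U=\nabla\operatorname{Prox}_g(y+u)$ exists,
$$\langle Ud,d\rangle=\sup_v\{2\langle v,d\rangle-\|v\|^2-d^2g(y,u)(v)\}\ge\langle U_{y,u}d,d\rangle.$$
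Hence $U_{\bar y,\bar u}$ minorizes $\mathcal U$.

Now let $y=\bar y$ and $u\in\operatorname{ri}\partial g(\bar y)$. Then $\lambda\in\operatorname{int}C^\circ$, so $-\langle\lambda,\cdot\rangle\ge c\|\cdot\|$ on $C$ for some $c>0$. Suppose the second-order difference quotients of $g$ are bounded along $t_k\downarrow0$ and $v_k\to v$. Let $p_k$ be the point of $\operatorname{gph}g$ over $\bar y+t_kv_k$. By Taylor's formula, the quotients equal
$$-2t_k^{-2}\langle\lambda,\Xi(p_k)\rangle+\langle\lambda,\nabla^2\Xi(\bar p)(\hat v,\hat v)\rangle+o(1).$$
Thus $\Xi(p_k)=O(t_k^2)$, so $\nabla\Xi(\bar p)\hat v=0$, and the lower limit of the quotients is at least $\gamma_{\bar y,u}(v)$.

The curves above supply recovery sequences. Therefore $g$ is twice epi-differentiable at $\bar y$ for $u$, and $\nabla\operatorname{Prox}_g(\bar y+u)=U_{\bar y,u}$. Letting $u\to\bar u$ shows that $U_{\bar y,\bar u}\in\mathcal U$. ∎

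The following lemma explains why two matrices can replace a whole family.

**Lemma 3.1.** *Let $M$ be symmetric, put $M(W):=M-\operatorname{diag}(0,W)$, and let $\mathcal W$ have upper and lower matrices $W^\pm$. The following are equivalent:*

**(i)** *$M(W^+)$ and $M(W^-)$ are nonsingular with the same inertia.*

**(ii)** *$M(W)$ is nonsingular whenever $W^-\preceq W\preceq W^+$.*

**(iii)** *$M(W)$ is nonsingular for all $W\in\operatorname{co}\mathcal W$.*

*If $W^+$ or $W^-$ belongs to $\mathcal W$, they are also equivalent to:*

**(iv)** *The matrices $M(W)$, $W\in\mathcal W$, are nonsingular with the same inertia.*

*Proof.* By monotonicity of eigenvalues, (i) implies (ii) and (iv). Clearly (ii) implies (iii).

Under (iii), choose any $W^0\in\mathcal W$. Under (iv), let $W^0$ be an extremal matrix that belongs to $\mathcal W$. In both cases $M(\cdot)$ is nonsingular on every segment from $W^0$ to a point of $\mathcal W$. By (3.1), a null vector of $M((1-t)W^0+tW^\pm)$ is also a null vector of $M((1-t)W^0+tW)$ for some $W\in\mathcal W$. So $M(\cdot)$ is nonsingular on the segments from $W^0$ to $W^\pm$, which gives (i). ∎

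At nonoptimal points we need extremal matrices in other coordinates as well. Fix $U^0\in\mathcal U$ and put $Q:=P-U^0$ and $\mathcal V:=\mathcal U-U^0=\partial_BQ$. For symmetric $R$ and $V$ let
$$V_R:=V(I-RV)^{-1},\qquad J(R,V):=\begin{bmatrix}-R&I\\ I&-V\end{bmatrix}.$$
The matrix $J(R,V)$ is nonsingular exactly when $I-RV$ is, and then $V_R$ is symmetric. The map $\mathrm{id}-RQ$ is regular if and only if the gradient map
$$(q,z)\mapsto(z-Rq,\ q-Q(z))\tag{3.3}$$
is regular. In that case Lemma 2.1 applies to the matrices $J(R,V)$, $V\in\mathcal V$.

**Definition 3.2.** A symmetric $m\times m$ matrix $R$ is *admissible* if $\mathrm{id}-RQ$ is regular. The function $g$ is *completely quadratic* at $(\bar y,\bar u)$ if, for every admissible $R$, the set $\mathcal V_R:=\{V_R\mid V\in\mathcal V\}$ has upper and lower matrices.

Both notions depend on the chosen meaning, (S) or (M). The admissible matrices form an open set containing $0$. In case (S), the chain rule gives
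$$\partial_BQ_R=\mathcal V_R,\qquad\text{where }\ Q_R:=Q\circ(\mathrm{id}-RQ)^{-1}.\tag{3.4}$$
The points of differentiability correspond because $(\mathrm{id}-RQ)^{-1}=\mathrm{id}+RQ_R$.

**Proposition 3.3.** **(i)** *If $g$ is completely quadratic, then $\Gamma_g$ and $\Gamma_{g^*}$ are quadratic. The converse holds if $\mathcal U$ has a greatest or a least element.*

**(ii)** *Let $R_0$ and $R$ lie in the same connected component of the admissible set. If $\mathcal V_{R_0}$ has extremal matrices $W^\pm$, then $\mathcal V_R$ has the extremal matrices $(W^\pm)_{R-R_0}$.*

*Proof.* We begin with an observation. Suppose $\mathcal W$ has extremal matrices $W^\pm$ and $I-RW$ is nonsingular on the order interval between them. Then $\mathcal W_R$ has the extremal matrices $(W^\pm)_R$.

Indeed, $W\mapsto W_R$ is monotone on the interval, since its derivative is $\dot W\mapsto(I-WR)^{-1}\dot W(I-RW)^{-1}$. Given $\zeta$, put $d:=(I-RW^\pm)^{-1}\zeta$ and choose $W\in\mathcal W$ with $Wd=W^\pm d$. Then $W_R\zeta=(W^\pm)_R\zeta$, which is (3.1).

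(i) The first claim is the case $R=0$. For the converse, let $R$ be admissible. Lemmas 2.1 and 3.1 show that $J(R,\cdot)$ is nonsingular on the order interval of $\mathcal V$, so the observation applies.

(ii) Join $R_0$ to $R$ by an admissible path $R_t$. The matrices $J(R_t-R_0,W)$ are nonsingular for $W\in\mathcal V_{R_0}$, and hence for $W=W^\pm$ by (3.1). These last two matrices have the same inertia at $t=0$, and so for all $t$. Now use Lemma 3.1, the observation, and the identity $(V_{R_0})_{R-R_0}=V_R$. ∎

## 4. Characterizations of Well-Posedness by Extremal Matrices

We start with arbitrary KKT points. With $\Theta$ from the proof of Lemma 2.2, put
$$Y(U):=\Theta^TK(U)^{-1}\Theta+\operatorname{diag}(0,I).$$

**Theorem 4.1.** *Let $\Gamma_g$ and $\Gamma_{g^*}$ be quadratic. The following are equivalent:*

**(i)** *$K(U^+)$ and $K(U^-)$ are nonsingular with the same inertia.*

**(ii)** *Clarke nonsingularity holds.*

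*In this case the exact Lipschitz modulus of $S_{\rm KKT}$ at the reference point is $\max\{\|Y(U^+)\|,\|Y(U^-)\|\}$. If $U^+$ or $U^-$ belongs to $\mathcal U$, the list extends to:*

**(iii)** *The KKT point is strongly regular.*

*If in addition $g$ is twice epi-differentiable near $(\bar y,\bar u)$, it extends to:*

**(iv)** *$S_{\rm KKT}$ has the Aubin property.*

*Proof.* The equivalences follow from Lemmas 2.1, 2.2 and 3.1.

Differentiating $\mathcal N^{-1}$ shows that the limiting Jacobians of $(a,b)\mapsto(x,-u)$ at the origin are the matrices $Y(U)$, $U\in\mathcal U$. The modulus is the largest of their norms. On the order interval, $K(U)$ is nonsingular and decreasing. Hence $Y(U^-)\preceq Y(U)\preceq Y(U^+)$, which gives the upper bound. By (3.1), for each $(a,b)$ there is $U\in\mathcal U$ with $Y(U)(a,b)=Y(U^\pm)(a,b)$. This gives the lower bound. ∎

By Proposition 3.2, the whole theorem applies when $g$ and $g^*$ are $\mathcal C^2$-cone reducible. It thus covers polyhedral functions, Euclidean norms, indicators of second-order and semidefinite cones, and separable sums of these. The extra hypothesis for (iii) cannot be omitted.

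**Example 4.1.** On $\mathbb R^2=\mathbb C$ let
$$\psi(z):=\tfrac14|z|^2+\tfrac18\operatorname{Re}\big(e^{i\vartheta(|z|)}z^2\big),\qquad\vartheta(r):=\varepsilon\log\log(e+1/r).$$
The quantities $r\vartheta'$ and $r^2\vartheta''$ are $O(\varepsilon)$ and vanish as $r\downarrow0$. For small $\varepsilon>0$ we have $0\preceq\nabla^2\psi\preceq I$ off the origin, so $P=\nabla\psi$ is the proximal map of a convex function.

The set $\mathcal U$ consists of the matrices $\frac12I+\frac14O$ with $O$ a reflection. Hence $U^+=\frac34I$ and $U^-=\frac14I$. The map $P-\frac12\mathrm{id}$ differs from the invertible map $z\mapsto\frac14e^{-i\vartheta(|z|)}\bar z$ by a term of Lipschitz modulus zero. So the system with $A=I$ and $H=-I$ is strongly regular, while $K(\frac12I)$ is singular.

At local minimizers only the upper matrix is needed.

**Lemma 4.1.** *For $U\succeq0$, the matrix $K(U)$ has $n$ positive and $m$ negative eigenvalues if and only if $\ker A^T\cap\ker U=\{0\}$ and*
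$$\langle H\xi,\xi\rangle+\langle A\xi,(U^\dagger-I)A\xi\rangle>0\quad\text{for all }\xi\ne0\text{ with }A\xi\in\operatorname{rge}U.$$

*Proof.* Eliminate the negative definite block corresponding to $\operatorname{rge}U$. What remains is $H+A^T(U^\dagger-I)A$, bordered by the component of $A$ in $\ker U$. The inertia formula for bordered matrices [3] gives the claim. ∎

**Theorem 4.2.** *Let $\Gamma_g$ be quadratic. The following are equivalent:*

**(i)** *SOQC and SSOSC hold.*

**(ii)** *$\ker A^T\cap\mathcal K=\{0\}$, and $K(U^+)$ has $n$ positive and $m$ negative eigenvalues.*

**(iii)** *$\bar x$ is a local minimizer and Clarke nonsingularity holds.*

**(iv)** *$\bar x$ is a local minimizer and the KKT point is strongly regular.*

*If $g$ is twice epi-differentiable near $(\bar y,\bar u)$, they are also equivalent to:*

**(v)** *$\bar x$ is a local minimizer and $S_{\rm KKT}$ has the Aubin property.*

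*Proof.* We have $\ker U\subset\mathcal K$ for $U=U^+$ and for all $U\in\operatorname{co}\mathcal U$. So Lemma 4.1 and (3.2) give (i)⇔(ii). The same lemma and the definition of $\Gamma_g$ show that (i) implies Clarke nonsingularity.

To obtain minimality from (ii), put $U_\varepsilon:=U^++\varepsilon I$. For small $\varepsilon>0$, the matrix $K(U_\varepsilon)$ has the inertia of $K(U^+)$, so $H+A^T(U_\varepsilon^{-1}-I)A\succ0$. By (2.1) and Fenchel's inequality,
$$\tilde g(v)\ge\tfrac12\langle v,(U_\varepsilon^{-1}-I)v\rangle\quad\text{for small }v.$$
Since $\varphi(x)-\varphi(\bar x)=L(x,\bar u)-L(\bar x,\bar u)+\tilde g(F(x)-\bar y)$, the point $\bar x$ is a local minimizer. This proves (iii). Assertions (iv) and (v) follow from (iii) by (2.2).

It remains to derive (i) when $\bar x$ is a local minimizer and $\Psi$ is regular.

*Step 1: minimizers persist.* By Lemma 2.1, $(\bar x,\bar u)$ is an isolated KKT point. The multiplier set at $\bar x$ is convex, so it equals $\{\bar u\}$. This implies Robinson's condition $\ker A^T\cap N_{\operatorname{dom}g}(\bar y)=\{0\}$.

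Under that condition, local minimizers $x$ of the perturbed problems have multipliers when $(x,a,b)$ is near $(\bar x,0,0)$, and these multipliers tend to $\bar u$. In particular, $\bar x$ is the only minimizer of $\varphi$ on a small closed ball.

Let $\mu(a,b)$ and $X(a,b)$ be the perturbed optimal value and solution set on this ball. Robinson's stability theorem [2], applied to the constraint $(F(x)+b,t)\in\operatorname{epi}g$, shows that $\mu$ is upper semicontinuous at $0$. Hence $X(a,b)$ is nonempty and shrinks to $\bar x$ as $(a,b)\to0$.

*Step 2: a generic parameter.* By the theorems of Rademacher and Fubini, there are arbitrarily small $(a,b)$ with two properties. The concave function $\mu(\cdot,b)$ is differentiable at $a$, and $P$ is differentiable at $z$ whenever $\mathcal N(x,z)=(a,b)$.

For such $(a,b)$ we have $X(a,b)=\{x\}$. At a corresponding solution $(x,z)$, the Jacobian $\nabla\mathcal N(x,z)$ is close to the set $\Theta^{-1}K(\mathcal U)$ and is therefore nonsingular. Thus $(x,z)$ is an isolated solution, and $z$ is unique by convexity of the multiplier set.

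Fix $\alpha\in\mathbb R^n$ and take $x_t\in X(a+t\alpha,b)$ with corresponding $z_t$. Then $(x_t,z_t)\to(x,z)$ as $t\downarrow0$, and optimality gives $\langle x_t-x,\alpha\rangle\ge0$. Dividing by $t$ and passing to the limit yields
$$\big\langle\nabla\mathcal N(x,z)^{-1}(\alpha,0),(\alpha,0)\big\rangle\ge0.$$

*Step 3: inertia.* Letting $(a,b)\to0$, we find $U\in\mathcal U$ such that $K(U)^{-1}$ is positive semidefinite on $\mathbb R^n\times\{0\}$. Also $K(U)$ is negative semidefinite on $\{0\}\times\mathbb R^m$. So $K(U)$ has $n$ positive and $m$ negative eigenvalues. By Lemma 2.1, this holds for every $U\in\mathcal U$.

Lemma 4.1 now gives SOQC. If $\Gamma_g(A\xi)<\infty$, write $A\xi=U^+d$ and choose $U\in\mathcal U$ with $Ud=U^+d$. Then $\Gamma_g(A\xi)=\langle A\xi,(U^\dagger-I)A\xi\rangle$, and Lemma 4.1 gives SSOSC. ∎

Under (A1) and (A2), the equivalences between (i), (iii), (iv) and (v) at a local minimizer are contained in [17, Theorem 5.2].

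We next treat nonoptimal points without assuming that an extremal matrix is attained. Let the outer function be a separable sum of $N$ functions $g_i$, with associated objects $U_i^0$, $Q_i$ and $\mathcal V_i$. Write $U^0:=\operatorname{diag}(U_i^0)$ and $Q:=(Q_1,\dots,Q_N)$. The next lemma allows one block to be replaced by a linear map.

**Lemma 4.2.** *Let $R$ be symmetric and $T:=\mathrm{id}-RQ$ regular. Fix $j$. Let $C$ and $W$ be symmetric matrices such that for each $d$ there is $V\in\mathcal V_j$ with $Wd=V(d+CWd)$. Replacing $Q_j$ by $W$ and $R_{jj}$ by $R_{jj}-C$ then gives a regular map $T'$.*

*Proof.* Consider case (S). The hypothesis implies that $I+CW$ is injective. Suppose that $T'$ is not invertible. Then there are pairs of points tending to $0$, at distances $t_k>0$, whose $T'$-images differ by $o(t_k)$. Let $\delta_k$ be the difference of their $j$th components. We may assume $\delta_k/t_k\to d$.

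Choose $V$ for this $d$. Then choose a point $\hat z$ close to $0$ with $\|\nabla Q_j(\hat z)-V\|<\varepsilon$. Replace the $j$th components of each pair by $\hat z+(I+CW)\delta_k$ and $\hat z$. The new distances are comparable to $t_k$, and the increment of $Q_j$ is $W\delta_k+O(\varepsilon t_k)+o(t_k)$. So the $T$-images differ by $O(\varepsilon t_k)+o(t_k)$. For small $\varepsilon$ this contradicts the invertibility of $T$.

In case (M), apply the Mordukhovich criterion [22, 9.40] to (3.3). It says that $T$ is regular exactly when the system
$$z=Rq,\qquad q_i\in D^*Q_i(0)(z_i)\quad(i=1,\dots,N)$$
has only the zero solution. Take a solution of the corresponding system for $T'$ and replace $z_j$ by $z_j+Cq_j$. Since $Vd\in D^*Q_j(0)(d)$ for $V\in\mathcal V_j$, this gives a solution for $T$. Hence $q=0$ and $z=0$. ∎

**Theorem 4.3.** *Let every $g_i$ be completely quadratic. Then $\Psi$ is regular if and only if the following hold:*

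**(i)** *$K(U^0)$ is nonsingular. Let $R$ be the lower right block of its inverse, and let $R'$ be $R$ with its $N$ diagonal blocks set to zero.*

**(ii)** *Each $R_{ii}$ is admissible for $g_i$. Let $W_i^\pm$ be the extremal matrices of $\mathcal W_i:=(\mathcal V_i)_{R_{ii}}$, and put $W^\pm:=\operatorname{diag}(W_i^\pm)$.*

**(iii)** *$J(R',W^+)$ and $J(R',W^-)$ are nonsingular with the same inertia.*

*Proof.* Condition (i) is necessary by (2.2). Given (i), the map $K(U^0)^{-1}\Psi$ has the form $(\xi-\rho(z),T(z))$, with $\rho$ Lipschitz and $T=\mathrm{id}-RQ$. So $\Psi$ is regular exactly when $T$ is.

Under (ii), for $V_i\in\mathcal V_i$ and $W_i:=(V_i)_{R_{ii}}$, we have the factorization
$$I-RV=(I-R'W)\operatorname{diag}(I-R_{ii}V_i).\tag{4.1}$$

*Sufficiency.* By Lemma 3.1, $I-R'W$ is nonsingular on the order interval between $W^-$ and $W^+$. In case (S), change variables by $\zeta_i=z_i-R_{ii}Q_i(z_i)$ and use (3.4) and (F1). In case (M), every factor in (4.1) has a determinant of fixed sign, by Lemma 2.1 for the diagonal factors. So (F2) applies.

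*Necessity.* Apply Lemma 4.2 with $C=W=0$ to all blocks except the $i$th. The resulting map is triangular, with diagonal entries $\mathrm{id}-R_{ii}Q_i$ and identities. This proves (ii).

Fix $j$, and let $R^{(j)}$ be $R$ with its $j$th diagonal block set to zero. For $V_i\in\mathcal V_i$, $i\neq j$, let $V[t]$ be the block-diagonal matrix with these blocks and with $j$th block $tW_j^+$. Note that $W_j^+\succeq0$, because $0\in\mathcal W_j$.

By (3.1), Lemma 4.2 applies with $C=R_{jj}$ and either $W=0$ or $W=W_j^+$. Lemma 2.1 then shows that, for each of $t=0$ and $t=1$, the matrix $J(R^{(j)},V[t])$ is nonsingular with inertia independent of the $V_i$.

When all these $V_i$ vanish, $R^{(j)}V[t]$ is nilpotent for every $t$. The inertias for $t=0$ and $t=1$ therefore coincide. By monotonicity, $J(R^{(j)},V[t])$ is nonsingular for all $t\in[0,1]$ and all $V_i$.

Factoring as in (4.1), we conclude that $I-R'W$ is nonsingular whenever $W_j=tW_j^+$ and $W_i\in\mathcal W_i$ for $i\ne j$. By (3.1), this remains true when any of the latter blocks are replaced by $W_i^+$.

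We can thus move from $0$ to $W^+$, one block at a time, keeping $J(R',\cdot)$ nonsingular. The same argument applies to $W^-$, and (iii) follows. ∎

## 5. Hardness and the Dichotomy

A *block* is a triple $(g,\bar y,\bar u)$, where $g$ is a proper l.s.c. convex function on $\mathbb R^m$ and $\bar u\in\partial g(\bar y)$. An *instance* over this block consists of an integer $N$, a symmetric matrix $H$, and matrices $A_1,\dots,A_N$. It stands for the problem
$$\min_x\ \tfrac12\langle Hx,x\rangle+\sum_{i=1}^N\big[g(\bar y+A_ix)-\langle\bar u,A_ix\rangle\big]\tag{5.1}$$
at the KKT point $(0,(\bar u,\dots,\bar u))$. By Lemma 2.2, these instances capture the three well-posedness properties for all smooth data. Below, $m\times m$ matrices and maps on $\mathbb R^m$ act blockwise on $(\mathbb R^m)^N$.

We reduce from *positive one-in-three satisfiability*, which is NP-complete [10, 23]. Its input, a *formula*, is a list of triples from $\{1,\dots,p\}$. The formula is *satisfiable* if some $s\in\{0,1\}^p$ has $s_i+s_j+s_k=1$ on every triple.

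**Definition 5.1.** Allow finitely many real constants depending only on the block.

A property of instances is *easy* if it can be decided with $O((n+mN)^3)$ arithmetic operations and comparisons.

It is *hard* if a polynomial-time algorithm converts each formula into an instance that has the property exactly when the formula is unsatisfiable. The entries of the instance must be rational linear combinations of the constants.

Suppose the block is semialgebraic and defined over the real algebraic numbers. By the Tarski–Seidenberg principle, all constants below can be chosen algebraic. For inputs in the number field they generate, the easy problems below are in P and the hard ones are coNP-hard, in the Turing model.

**Lemma 5.1.** *Let $\mathcal C\subset\mathbb R^m$ be a nonempty closed set, invariant under multiplication by real numbers, that is not a subspace. From a formula one can construct in polynomial time a matrix $D$ and an injective matrix $B$ with values in $(\mathbb R^m)^N$ such that the formula is satisfiable if and only if*
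$$D\theta=0,\quad B\theta\in\mathcal C^N\quad\text{for some }\theta\ne0.$$

*Proof.* Choose two points of $\mathcal C$ whose midpoint is not in $\mathcal C$. On the segment between them, take the maximal open subsegment that contains the midpoint and misses $\mathcal C$. Its endpoints $e,e'\in\mathcal C$ are linearly independent, and $\alpha e+\beta e'\notin\mathcal C$ whenever $\alpha\beta>0$. Hence both vectors $\alpha e\pm\beta e'$ lie in $\mathcal C$ if and only if $\alpha\beta=0$.

Put $N:=2p$ and $\theta=(t,s)\in\mathbb R\times\mathbb R^p$. Let $B\theta$ list the vectors $s_je\pm(t-s_j)e'$, and let $D\theta$ list the numbers $s_i+s_j+s_k-t$ over all triples. Then $B\theta\in\mathcal C^N$ means that $s_j\in\{0,t\}$ for all $j$. A nonzero solution has $t\ne0$ and can be scaled to $t=1$. ∎

The next lemma produces such a set from any failure of quadraticity. It adapts the contact-point argument for John's ellipsoid.

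**Lemma 5.2.** *Let $\mathcal W$ be a nonempty compact set of symmetric $m\times m$ matrices without an upper matrix. From a formula one can construct in polynomial time a matrix $B$ and a symmetric matrix $M_0$ with the following properties:*

**(i)** *If the formula is satisfiable, then $M_0-B^TWB$ is singular for some $W\in\mathcal W^N$.*

**(ii)** *Otherwise, $M_0-B^TWB$ is positive definite for all $W\in\operatorname{co}\mathcal W^N$.*

*If $\mathcal W$ has no lower matrix, the same holds with negative definiteness in (ii).*

*Proof.* Let $\Sigma$ have minimal trace among the symmetric majorants of $\mathcal W$. Put
$$\mathcal C:=\{d\mid\langle\Sigma d,d\rangle=\max_{W\in\mathcal W}\langle Wd,d\rangle\}.$$
By assumption $\mathcal C\ne\mathbb R^m$. Suppose that $\mathcal C$ is a subspace, and take a unit vector $c\perp\mathcal C$. The unit vectors $d$ with $\langle c,d\rangle^2\ge\frac1{2m}$ form a compact set disjoint from $\mathcal C$. Therefore $\Sigma+\tau(\frac1{2m}I-cc^T)$ is still a majorant for small $\tau>0$. Its trace is smaller, a contradiction.

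So Lemma 5.1 applies to $\mathcal C$. Set $M_0:=B^T\Sigma B+D^TD$. Then
$$\langle(M_0-B^TWB)\theta,\theta\rangle=\|D\theta\|^2+\sum_i\langle(\Sigma-W_i)(B\theta)_i,(B\theta)_i\rangle\ge0.$$
The minimum over $W$ is zero exactly when $D\theta=0$ and $B\theta\in\mathcal C^N$. This proves (i) and (ii). For the last claim, apply the construction to $-\mathcal W$ and change the sign of $M_0$. ∎

We are now ready for the main result.

**Theorem 5.1 (dichotomy).** *Let $(g,\bar y,\bar u)$ be an arbitrary block.*

**(i)** *Being a local minimizer with a strongly regular KKT point is easy if $\Gamma_g$ is quadratic and $\mathcal K$ is a subspace. Otherwise it is hard.*

**(ii)** *Clarke nonsingularity is easy if $\Gamma_g$ and $\Gamma_{g^*}$ are quadratic. Otherwise Clarke nonsingularity, strong regularity and the Aubin property are all hard.*

**(iii)** *If $g$ is not completely quadratic in the sense (S), then strong regularity is hard. Otherwise it is decided by $O((n+mN)^3)$ operations and $N$ one-block queries. Each query asks whether an $m\times m$ matrix $R$ is admissible and, if so, for the extremal matrices of $\mathcal V_R$. In this second case strong regularity is easy whenever $g$ is semialgebraic or $\mathcal U$ has a greatest or a least element.*

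*If $g$ is twice epi-differentiable near $(\bar y,\bar u)$, then (i) and (iii) also hold for the Aubin property, with (M) in place of (S).*

*Proof.* *The tractable cases.* These follow from Theorems 4.1–4.3, because ranks, inverses and inertias are computed by Gaussian elimination.

If $g$ is semialgebraic, so is the admissible set. It then has finitely many connected components, each described by a fixed finite system of polynomial sign conditions. Store one point of each component together with its extremal matrices. By Proposition 3.3(ii), each query now takes a bounded number of operations.

*A family of instances.* Given a symmetric matrix $M$ and a matrix $E$ with $mN$ rows, take
$$x=(w,v),\qquad A_ix=v_i,\qquad H=\begin{bmatrix}M&-E^T\\-E&I\end{bmatrix}.$$
For this instance,
$$\Psi(w,v,z)=(Mw-E^Tv,\ z-Ew,\ v-P(z)),\tag{5.2}$$
$$\det K(U)=(-1)^{mN}\det(M-E^TUE).\tag{5.3}$$

*Case 1: $\Gamma_g$ or $\Gamma_{g^*}$ is not quadratic.* By Proposition 3.1, Lemma 5.2 applies to $\mathcal W=\mathcal U$. Take $(M,E)=(M_0,B)$. If the formula is satisfiable, some $K(U)$ with $U\in\mathcal U^N$ is singular, so all three properties fail by (2.2). If it is unsatisfiable, Clarke nonsingularity holds, and so do the other two. This proves (ii).

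When $\Gamma_g$ is not quadratic, use the positive definite version of Lemma 5.2. Minimizing in $v$ gives
$$\varphi(w,v)-\varphi(0)\ge\tfrac12\langle M_0w,w\rangle-\sum_i\psi((Bw)_i).$$
For an unsatisfiable formula, the right side is nonnegative near $0$ by (2.1). So the property in (i) is hard as well.

*Case 2: $\mathcal K$ is not a subspace.* Apply Lemma 5.1 to the closed set $\mathcal K$. Take $H=I$ and choose $A$ with $\ker A^T=B(\ker D)$. In a basis extending $e,e'$, this subspace has rational equations that can be computed in polynomial time. The problem is convex, so $0$ is a minimizer.

If the formula is satisfiable, then $K(U)(0,B\theta)=0$ for some $U\in\mathcal U^N$ and $\theta\ne0$. Otherwise $\ker A^T\cap\mathcal K^N=\{0\}$, and Lemma 4.1 gives Clarke nonsingularity. By (2.2), this completes the proof of (i), including its Aubin version.

*Case 3: $g$ is not completely quadratic.* Choose an admissible $R$ such that $\mathcal V_R$ lacks an extremal matrix, and apply Lemma 5.2 to $\mathcal V_R$. Take $w=(\theta,q,z)$, $Ew=z$, and
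$$M:=\begin{bmatrix}M_0&-B^T&0\\-B&-R&I\\0&I&U^0\end{bmatrix}.$$
With $V=U-U^0$, taking a Schur complement gives
$$\det(M-E^TUE)=\det J(R,V)\,\det(M_0-B^TV_RB).\tag{5.4}$$
If the formula is satisfiable, this vanishes for some $U\in\mathcal U^N$, so $\Psi$ is not regular.

Suppose that the formula is unsatisfiable. In case (M), Lemmas 2.1 and 5.2 show that (5.4) has a fixed nonzero sign. Hence $\Psi$ is regular by (5.3) and (F2).

In case (S), consider $G(w):=Mw-E^TP(Ew)$. In the variables $\theta$, $r:=q-Q(z)$ and $\zeta:=z-RQ(z)$, it becomes
$$\big(M_0\theta-B^TQ_R(\zeta)-B^Tr,\ \ \zeta-Rr-B\theta,\ \ r\big).$$
By (3.4) and Lemma 5.2(ii), all its generalized Jacobians at $0$ are nonsingular. So $G$ is invertible by (F1). Since $EE^T=I$, formula (5.2) reduces the equation $\Psi=(r_1,r_2,r_3)$ to
$$G(w+E^Tr_2)=r_1+ME^Tr_2+E^Tr_3.$$
Hence $\Psi$ is invertible, which completes the proof. ∎

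For cone reducible functions, a single condition governs all three properties.

**Corollary 5.1.** *Let $g$ be $\mathcal C^2$-cone reducible. If $\Gamma_g$ is quadratic at $(\bar y,\bar u)$, then the Aubin property, strong regularity and Clarke nonsingularity are equivalent to the two-matrix test of Theorem 4.1, whether or not $\bar x$ is a minimizer. If $\Gamma_g$ is not quadratic, all three are hard. The first case occurs whenever $g^*$ is also $\mathcal C^2$-cone reducible.*

*Proof.* Combine Propositions 3.1 and 3.2 with Theorems 4.1 and 5.1(ii). ∎

The hard side of Theorem 5.1 contains very simple functions.

**Example 5.1.** Let $g(y)=\frac12\|y\|_\infty^2$ on $\mathbb R^2$ and $\bar y=\bar u=0$. This function is convex and piecewise linear-quadratic, and
$$\mathcal U=\left\{\begin{bmatrix}\frac12&0\\0&1\end{bmatrix},\ \begin{bmatrix}1&0\\0&\frac12\end{bmatrix},\ \frac13\begin{bmatrix}1&\pm1\\\pm1&1\end{bmatrix}\right\}.$$
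Hence $\max_{U\in\mathcal U}\langle Ud,d\rangle=\|d\|^2-\frac12\min\{d_1^2,d_2^2\}$, which is not quadratic.

In Lemma 5.2 we may take $\Sigma=I$, whose contact set is the union of the coordinate axes. The resulting problems are
$$\min_{\theta,v}\ \tfrac12\|D\theta\|^2+\tfrac12\|v-B\theta\|^2+\tfrac12\sum_{i=1}^N\|v_i\|_\infty^2,$$
where $B$ and $D$ have entries in $\{0,\pm1\}$. They are convex and have the origin as their unique solution. Nevertheless, each of the three well-posedness properties is coNP-hard to decide for them.

## 6. Concluding Remarks and Open Questions

The second-order variational function locates the boundary of efficiently verifiable well-posedness. At local minimizers, either a test of the classical form is exact, or no efficient test of any form is to be expected. For semialgebraic blocks over the algebraic numbers, the latter statement is precise: a polynomial-time test would imply P = NP. At other KKT points, the conjugate function enters on equal terms.

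Our tractability results for the Aubin property use twice epi-differentiability, while those for strong regularity do not. We have not removed this assumption. Doing so at minimizers is closely tied to the conjecture of Drusvyatskiy, Mordukhovich and Nghia, which is proved for definable functions in [19]. It would also be useful to know, for a given hard block, how well the distance to ill-posedness can be approximated in polynomial time.
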